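# CYCLICAL GAMES WITH RANDOM COSTS AND PROHIBITIONS

Claude

*Autonomous unpublished manuscript*

We ask what the solution of the mean cost cyclical game of Pisaruk (1999) looks like when the data at different positions are random and independent. On any graph and for any independence systems, we prove that the law of the values is determined by one reliability function per position. For atomless costs, these functions transform a canonical price function into independent uniform variables. For fixed systems and independent costs with densities, we also find the exact law of the optimal moves given the prices, on the event that all values are equal. We apply these results to the complete digraph with i.i.d. exponential costs, where a fixed number $k\ge1$ of arcs may be forbidden at each position. The optimal cycle has length of order $\sqrt n$, with a Rayleigh limit, and the value is asymptotically normal and independent of this length. Without prohibitions, the cycle is known to be of polylogarithmic length and the value does not concentrate.

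**1. Introduction.** Fix a digraph $G=(V,E)$ on $n$ vertices, with loops allowed, and write $E(v)$ for the set of arcs with tail $v$. In the *mean cost cyclical game* of Pisaruk (1999), every position $v$ carries a family $\mathcal F(v)$ of subsets of $E(v)$ which contains $\varnothing$, is closed under taking subsets, and does not contain $E(v)$. Its members are *independent*, and the other subsets are *dependent*. The arcs have real costs $c(v,w)$. In each round Long forbids an independent set at the current position, and Short pushes a chip along one of the remaining arcs. Short pays Long the lower limit of the average cost of a move. We write $\nu(v)$ for the value of the game started at $v$.

If $\mathcal F(v)$ consists of all sets of at most $k(v)<|E(v)|$ arcs, we get the game of Karzanov and Lebedev (1993), which we call a *budget game*. With all budgets zero it is the minimum mean cycle problem.

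Let $\operatorname{ext}(v,c)$ be the least $\lambda$ for which $\{e\in E(v):c(e)\le\lambda\}$ is dependent. For $p:V\to\mathbb R$, put $c_p(v,w)=c(v,w)+p(v)-p(w)$. The price function $p$ is *canonical* if the numbers $\lambda(v)=\operatorname{ext}(v,c_p)$ satisfy, on every arc,

$$c_p(v,w)\le\lambda(v)\Rightarrow\lambda(w)\le\lambda(v),\qquad c_p(v,w)\ge\lambda(v)\Rightarrow\lambda(w)\ge\lambda(v).\tag{1}$$

These are conditions (a)–(c) in Theorem 1 of Pisaruk (1999). They imply $\lambda=\nu$, also for real costs: Short can always use an arc with $c_p(v,w)\le\lambda(v)$, and Long can always forbid the arcs with $c_p(v,w)<\lambda(v)$. An arc with $c_p(v,w)=\nu(v)$ is *tight*. If different cycles have different mean costs, exactly one cycle has mean cost $\nu(v)$. We call it the *optimal cycle* from $v$.

We ask how the prohibitions affect the value and the optimal cycle of a typical instance. Without prohibitions, much is known. Take the loopless complete digraph with independent exponential costs of mean $n$. Mathieu and Wilson (2013) proved that the minimum cycle mean has a nondegenerate limit law on $[0,1/e]$, with an atom at $1/e$, and that below $1/e$ the optimal cycle has bounded length. Ding et al. (2015) proved that otherwise its length is of order $\log^3n$. Their methods count light cycles. This does not carry over to the game, since Long can break any given cycle.

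Loff and Skomra (2024, 2026) bounded condition numbers and running times for ordinary mean payoff games with randomly perturbed costs. Attia et al. (2024) studied random games on infinite graphs, and Cosson and Massoulié (2026) studied random matrix games. These works do not treat prohibitions or give the law of the solution.

We first describe that law exactly (Theorems 1 and 2). We then show that one prohibition per position already changes the picture on the complete digraph (Theorem 3). The exact description rests on a short exchange argument, which replaces all the randomness at a position by one uniform threshold. The idea is related to the construction of Sellke (1983) for epidemics, and to the equivalence of threshold and live-edge models in Kempe et al. (2003). Those processes grow in time, whereas the positions of a game have no such order.

**2. The main theorems.** A *random network* consists of a fixed graph $G$ and random pairs $(\mathcal F(v),c|_{E(v)})$ which are independent for different $v$. Within a position any dependence is allowed. The *reliability function* of $v$ is the nonrandom function

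$$H_v(t)=\Pr\big[\{e\in E(v):c(e)\le t(e)\}\notin\mathcal F(v)\big],\qquad t\in[-\infty,\infty]^{E(v)}.$$

With a canonical price function $p$ we associate the thresholds

$$t_p(v,w)=\begin{cases}\nu(v)-p(v)+p(w)&\text{if }\nu(w)=\nu(v),\\+\infty&\text{if }\nu(w)<\nu(v),\\-\infty&\text{if }\nu(w)>\nu(v).\end{cases}$$

THEOREM 1. *For every random network the following hold.*

(a) *The joint law of the values $\nu(v)$ is determined by the functions $H_v$.*

(b) *If no cost $c(e)$ has an atom, a canonical price function $p$ can be chosen measurably so that the $n$ variables*

$$U_v=H_v(t_p(v,\cdot)),\qquad v\in V,\tag{2}$$

*are independent and uniform on $[0,1]$.*

When all values are equal, (2) is a system of $n$ equations for the value and the $n-1$ price differences, with independent uniform data. The proof is given in §3.

Part (a) has consequences even for fixed costs. Suppose that $|E(v)|=d$ and that $\mathcal F(v)$ has $i_j$ members of size $j$. The numbers $s_j=i_j/\binom dj-i_{j+1}/\binom d{j+1}$, $0\le j<d$, form a probability distribution, the *signature* of $\mathcal F(v)$ (Samaniego 1985).

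COROLLARY 1. *Fix the costs, and relabel each $\mathcal F(v)$ by an independent uniform permutation of $E(v)$. Then the value vector has the same law as in the budget game whose budgets are drawn independently from the signatures.*

PROOF. In both games a given set of $j$ arcs is dependent with probability $1-i_j/\binom dj=s_0+\dots+s_{j-1}$. So the reliability functions agree. □

A *policy* $\phi$ selects one arc $(v,\phi(v))$ at every position.

COROLLARY 2. *For any costs there is a bijection from budget vectors onto policies such that, for every $v$, the value of $v$ in the budget game is the mean cost of the cycle that the corresponding policy reaches from $v$.*

PROOF. Let $\mathcal F(v)$ consist of the sets that avoid one given arc. Either player can then enforce that arc, and the signature is uniform. By Corollary 1, a uniform budget vector and a uniform policy give the same law of value vectors. Both range over sets of size $\prod_v|E(v)|$. □

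Thus the average of $\nu(v)$ over all budget vectors is a linear function of $c$. Corollary 2 is the mean cost counterpart of the refined index bijection for grids of Gärtner et al. (2008).

The next theorem describes the moves.

THEOREM 2. *Let the systems $\mathcal F(v)$ be fixed, and let all costs be independent, with densities $f_e$. On the event that all positions have the same value, almost surely the canonical price function $p$ is unique up to a constant and the tight arcs form a policy with a single cycle. Given $\nu$ and the price differences, a policy $\phi$ with a single cycle, of length $\ell(\phi)$, occurs with probability proportional to*

$$\ell(\phi)\prod_{v}W(v,\phi(v)),\qquad W(e)=f_e(t_p(e))\Pr\big[A_e\in\mathcal F(v),\ A_e\cup\{e\}\notin\mathcal F(v)\big].$$

*Here $v$ is the tail of $e$, and $A_e$ is the set of arcs $e'\in E(v)\setminus\{e\}$ for which a fresh copy of $c(e')$ is below $t_p(e')$.*

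Now fix an integer $k\ge1$, and let $\psi$ be the distribution function of the gamma law with shape $k+1$. A *profile* is a pair $(\gamma,F)$, where $\gamma>0$ and $F$ is a distribution function of mean zero, such that $\Lambda(t)=\int_{-\infty}^tF(s)\,ds$ satisfies

$$F(t)=\psi(\Lambda(t+\gamma))\ \text{ for all }t,\qquad\Lambda(t)=O(F(t))\ \text{ as }t\to-\infty.\tag{3}$$

THEOREM 3. *Let $k\ge1$ be fixed. Consider the game on the complete digraph with loops, with all budgets equal to $k$ and independent exponential costs of mean $n>k$.*

(a) *There is exactly one profile $(\gamma,F)$, and $k\le\gamma<k+1$. The Markov chain on $\mathbb R$ that moves from $s$ to a sample of $F$ conditioned on $(-\infty,s+\gamma]$ has a unique stationary law $\rho\,dF$. If $Y$ has law $F$, the constants*

$$\kappa=\mathbb E\,\rho(Y)^2,\qquad\sigma^2=\operatorname{Var}\int_Y^\infty\rho(t)\,dt$$

*are positive and finite.*

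(b) *All positions have the same value $\nu$. If $L$ is the length of the optimal cycle and $Z$ is standard normal, then for all $z\in\mathbb R$ and $u\ge0$, as $n\to\infty$,*

$$\Pr\big[\sqrt n(\nu-\gamma)\le z,\ L>u\sqrt n\big]\to\Pr[\sigma Z\le z]\;e^{-\kappa u^2/2}.$$

We do not have a closed form for $\gamma$. The value is treated in §4 and the cycle in §5.

**3. An exchange lemma.** Call $f:\mathbb R^V\to\mathbb R$ *topical* if it is nondecreasing and $f(x+t\mathbf 1)=f(x)+t$. Such a function is 1-Lipschitz in the maximum norm. Hence, for a family $T=(T_v)_{v\in V}$ of topical functions and $0<\beta<1$, the equation $x=T(\beta x)$ has a unique solution $x^\beta(T)$.

LEMMA 1. *Let each of $T$ and $T'$ be a family of independent random topical functions. Suppose that $T_v(x)$ and $T'_v(x)$ have the same law for every $v$ and every fixed $x$. Then $x^\beta(T)$ and $x^\beta(T')$ have the same law.*

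PROOF. Take the two families independent, and exchange one function at a time. By conditioning, we may assume that $T_w=T'_w$ is nonrandom for all $w\ne v$.

For $t\in\mathbb R$, let $z(t)$ be the unique vector with $z_v=t$ and $z_w=T_w(\beta z)$ for $w\ne v$. The curve $z$ is nonrandom. Since the equations for $w\neq v$ are contracting, $\|z(t)-z(t')\|_\infty\le|t-t'|$. Therefore $t-T_v(\beta z(t))$ is strictly increasing in $t$. Its zero is $\xi=x_v^\beta(T)$, and $x^\beta(T)=z(\xi)$. It follows that

$$\Pr[\xi\le t]=\Pr[T_v(\beta z(t))\le t].$$

The right-hand side does not change when $T_v$ is replaced by $T'_v$. □

For a game, let $T_v(x)$ be the least $\lambda$ for which $\{(v,w):c(v,w)+x_w\le\lambda\}$ is dependent. This function is topical. Write $x^\beta=x^\beta(T)$. The next lemma uses the classical expansion of Blackwell (1962).

LEMMA 2. *As $\beta\to1$, we have $(1-\beta)x^\beta\to\nu$. There is a canonical price function $p$, measurable in the data, such that $x_v^\beta-\beta x_w^\beta\to t_p(v,w)$ on every arc.*

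PROOF. For each $\beta$ some policy $\phi$ satisfies $x^\beta_v=c(v,\phi(v))+\beta x^\beta_{\phi(v)}$ for all $v$. So the continuous function $x^\beta$ agrees at each point with one of finitely many rational functions, and hence with a single one near $1$. Since $\|x^\beta\|_\infty\le\|c\|_\infty/(1-\beta)$, there are vectors $\lambda,\eta$ with

$$x^\beta=\lambda/(1-\beta)+\eta+o(1).$$

The limit $t(v,w)$ of $x_v^\beta-\beta x_w^\beta$ equals $\lambda_v+\eta_v-\eta_w$, $+\infty$ or $-\infty$ according as $\lambda_w$ is equal to, less than or greater than $\lambda_v$.

At $v$, the arcs with $c(v,w)\le x^\beta_v-\beta x^\beta_w$ form a dependent set, and those with strict inequality form an independent set. In the limit, $\{c\le t\}$ is dependent and $\{c<t\}$ is independent.

Put $p=-\eta-M\lambda$, where $M$ is the least positive integer such that $c_p(v,w)-\lambda_v$ has the sign of $c(v,w)-t(v,w)$ on every arc. All large $M$ have this property. Then $\operatorname{ext}(v,c_p)=\lambda_v$ and (1) holds. Thus $\lambda=\nu$ and $t=t_p$. □

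PROOF OF THEOREM 1. We have $\Pr[T_v(x)\le t]=H_v((t-x_w)_w)$. By Lemma 1 the functions $H_v$ determine the law of $x^\beta$. By Lemma 2 they determine the law of $\nu$. This proves (a).

If the costs have no atoms, $H_v$ is continuous on $[-\infty,\infty]^{E(v)}$. Take independent uniform variables $U'_v$ and put

$$T'_v(x)=\inf\{t:H_v((t-x_w)_w)\ge U'_v\}.$$

This function is topical, and $T'_v(x)$ has the law of $T_v(x)$. By continuity, $\xi=x^\beta(T')$ satisfies $H_v((\xi_v-\beta\xi_w)_w)=U'_v$ for all $v$. By Lemma 1, the variables $H_v((x^\beta_v-\beta x^\beta_w)_w)$ are therefore independent and uniform. By Lemma 2 they converge to $U_v$ as $\beta\to1$. □

For ordinary games, the uniqueness assertion of Theorem 2 is known (Akian et al. 2018). We include a direct argument.

PROOF OF THEOREM 2. Almost surely the costs are linearly independent over $\mathbb Q$. Let $p$ be canonical and put $x=-p$. Every tight arc has cost $\nu+x_v-x_w$, which lies in the rational span of $\nu$ and $n-1$ price differences. So there are at most $n$ tight arcs, and hence exactly one at each position. Every tight cycle has mean cost $\nu$. Thus there is just one, and it does not depend on $p$.

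Let $x'$ come from another canonical price function. After a translation, $x'=x$ on the tight cycle. Let $S$ be the set where $x-x'$ is maximal, and let $v\in S$. The dependent set $\{c(v,w)+x'_w\le\nu+x'_v\}$ is not contained in the independent set $\{c(v,w)+x_w<\nu+x_v\}$. An arc $(v,w)$ in the difference has $x_w-x'_w\ge x_v-x'_v$. So $w\in S$ and the arc is tight. Hence $S$ contains the tight cycle, and $x\le x'$. By symmetry, $x=x'$.

Now fix a policy $\phi$ with a single cycle, and normalize $x$ to vanish at one vertex. The equations $c(v,\phi(v))=\lambda+x_v-x_{\phi(v)}$ define a linear change of variables from $(\lambda,x)$ to the costs of $\phi$. Its determinant is $\pm\ell(\phi)$, as one sees by removing the leaves one by one and then adding up the equations of the cycle.

Up to a null set, the game has constant value and tight policy $\phi$ exactly when the following holds at every $v$: the other arcs with $c(v,w)<\lambda+x_v-x_w$ form an independent set, which becomes dependent when $(v,\phi(v))$ is added. The costs of these other arcs are independent of the costs of $\phi$. So the joint density of $(\nu,x,\phi)$ is $\ell(\phi)\prod_vW(v,\phi(v))$. □

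**4. The value on the complete digraph.** From now on we are in the setting of Theorem 3.

Let $A$ be the set of positions of least value. By (1), the arcs from $v\in A$ into $A$ form a dependent set, so $|A|>k$. The arcs from $v\notin A$ into $A$ would form an independent set. Hence $A=V$, and the value is constant.

Put $x=-p$, normalized so that $\sum_v x_v=0$, and let

$$\mu_{vw}=\frac{(\nu+x_v-x_w)^+}{n},\qquad F_n(t)=\frac{|\{w:x_w\le t\}|}n,\qquad\Lambda_n(t)=\frac1n\sum_w(t-x_w)^+.$$

By definition, $U_v$ is the probability that, among independent exponential clocks with rates $\mu_{vw}$, $w\in V$, at least $k+1$ ring by time $1$. By Theorem 1, the variables $\Gamma_v=\psi^{-1}(U_v)$ are independent with law $\psi$.

Since $U_v$ increases with $x_v$, we can number the vertices so that $x_1<\dots<x_n$ and $\Gamma_1<\dots<\Gamma_n$. While at most $k$ clocks have rung, the total rate of the others is between $\sum_{w>k}\mu_{vw}$ and $\sum_w\mu_{vw}$. Therefore

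$$\frac1n\sum_{w>k}(\nu+x_v-x_w)^+\le\Gamma_v\le\Lambda_n(x_v+\nu).\tag{4}$$

Let $\psi_n$ be the empirical distribution function of the $\Gamma_v$. Call the pair $(\nu,x)$ *regular*, with constant $K$, if

- (R1) $\psi(s)/K\le\psi_n(s)\le K\psi(s)$ for all $s\ge\Gamma_1$;
- (R2) $|\psi_n-\psi|\le Kn^{-1/2}(\psi(1-\psi))^{1/4}$ everywhere;
- (R3) $\sum_ve^{\Gamma_v/2}\le Kn$.

For every $\epsilon>0$ there is a $K$ such that these conditions hold with probability at least $1-\epsilon$ for all large $n$. For (R1) and (R2), this is the content of the linear bounds and the weighted bounds for the uniform empirical process (Shorack and Wellner 1986, Chapters 10 and 11). For (R3) it is Markov's inequality.

We fix a large $K$ and argue deterministically along an arbitrary sequence of regular pairs with $n\to\infty$. Since the sequence is arbitrary, the resulting limits are uniform over regular pairs. The letter $C$ denotes large constants that do not depend on $n$.

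Put $b_v=\sqrt{n/v}$. Since $k\ge1$, we have $\psi(s)\le s^2$, and (R1) gives $v/n\le K\Gamma_v^2$. This is where the prohibitions enter. We record that

$$1/\Gamma_v\le Cb_v,\qquad\sum_{v\in S}b_v\le2\sqrt{n|S|}\quad\text{for all }S\subseteq V.\tag{5}$$

LEMMA 3. *For regular pairs and large $n$ the following hold:*

(a) $1/C\le\big(\frac1n\sum_v1/\Gamma_v\big)^{-1}\le\nu\le C$;

(b) $F_n(-t)+1-F_n(t)\le Ce^{-t/C}$ *for $t\ge0$, and hence* $|x_v|\le C\log n$;

(c) $F_n(t)\ge\min\{\Lambda_n(t),1\}/C$ *for all $t$;*

(d) $\Lambda_n(x_v+\nu)=\Gamma_v+O(n^{-1}\log n)$ *for all $v$.*

PROOF. For $v=\lceil n/2\rceil$, (4) and (R3) give $(v-k)\nu/n\le\Gamma_v\le C$. Next, $(\nu+t)^+\le\nu e^{t/\nu}$, so (4) gives

$$e^{-x_v/\nu}\le\frac{\nu}{\Gamma_v}\cdot\frac1n\sum_we^{-x_w/\nu}.$$

Averaging over $v$ and using (5), we obtain (a).

By (R1) and (4), applied to the last $v$ with $x_v\le t$,

$$F_n(t)\le K\Lambda_n(t+\nu)^2\quad\text{for all }t.\tag{6}$$

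For the moment, translate $x$ so that $\Lambda_n(0)=1/(4K\nu)$. We claim that, for $t\le0$,

$$\Lambda_n(t-\nu)\le\tfrac12\Lambda_n(t)\qquad\text{and}\qquad\Lambda_n(t)\le2\nu F_n(t).\tag{7}$$

Both inequalities are trivial for $t<x_1$. The first implies the second, because $\nu F_n(t)\ge\Lambda_n(t)-\Lambda_n(t-\nu)$. The second at $t-\nu$ implies the first at $t$, because then (6) gives

$$\Lambda_n(t-\nu)\le2\nu K\Lambda_n(t)^2\le\tfrac12\Lambda_n(t).$$

So (7) follows by induction in steps of length $\nu$.

In particular $F_n(0)\ge1/C$, and (c) follows. By (6) and (7), the left tail of $F_n$ decays exponentially. By (4), $\Gamma_v\ge(F_n(0)-k/n)x_v$. So (R3) shows that the right tail decays exponentially as well. The mean of $x$ is therefore bounded, and (b) survives the translation back to mean zero. Finally, the two bounds in (4) differ by at most $k(\nu+x_n-x_1)/n$, which proves (d). □

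Consider any profile. Its function $F$ is continuous. It is also positive, since $F(t)=0$ would imply $F(t+\gamma)=0$. Hence $\Lambda$ and $F$ are strictly increasing. The right tail of $F$ decays exponentially because $\Lambda(t)\ge t$. The left tail does so because $\Lambda'=F\ge\min\{\Lambda,1\}/C$.

LEMMA 4. *Every sequence of regular pairs has a subsequence along which $(\nu,F_n)$ converges to a profile. Two profiles with the same $\gamma$ coincide.*

PROOF. By Lemma 3(a),(b), along a subsequence $\nu\to\gamma>0$ and $F_n\to F$ weakly, where $F$ has mean zero, and $\Lambda_n\to\Lambda$ uniformly. By (R2) and Lemma 3(d),

$$v/n=\psi(\Lambda_n(x_v+\nu))+o(1)$$

uniformly in $v$. By monotonicity, $F_n(t)=\psi(\Lambda_n(t+\nu))+o(1)$ uniformly in $t$. Together with Lemma 3(c), this gives (3).

Since $F$ has mean zero, every profile satisfies

$$\Lambda(t)=t+\int_t^\infty\big(1-\psi(\Lambda(s+\gamma))\big)\,ds.$$

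For two profiles with the same $\gamma$, let $\Delta(t)$ be the supremum of the absolute difference of their functions $\Lambda$ on $[t,\infty)$. It is bounded. Since $\Lambda(s)\geq s$, it satisfies

$$\Delta(t)\le\int_t^\infty\Delta(s)\sup_{r\ge s}\psi'(r)\,ds.$$

The supremum is integrable at $+\infty$, so $\Delta=0$ by Gronwall's inequality. □

Fix a profile $(\gamma,F)$; the constants may now depend on it. Put $y_v=F^{-1}(U_v)$, so that $\Lambda(y_v+\gamma)=\Gamma_v$. The $y_v$ are the ordered values of an independent sample from $F$. Their empirical distribution function is $\widehat F_n(t)=\psi_n(\Lambda(t+\gamma))$.

Both the value and the cycle will be governed by matrices of the following kind. Let $m_{vw}\in[0,1]$, and put $\bar m_v=\frac1n\sum_wm_{vw}$. We consider two conditions:

- (M1) $\bar m_v\ge1/(Cb_v)$ for all $v$;
- (M2) for each $\epsilon>0$, $m_{vw}-\mathbf 1[y_w\le y_v+\gamma]\to0$ uniformly over the pairs with $|y_v|,|y_w|\le1/\epsilon$ and $|y_v+\gamma-y_w|\ge\epsilon$.

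Let $\pi$ be a stationary distribution of the stochastic matrix $P_{vw}=m_{vw}/(n\bar m_v)$. Put $a_v=\pi_v/\bar m_v$, and let $\alpha_n$ be the measure with mass $a_v$ at $y_v$.

LEMMA 5. *Under* (M1), *we have $\sum_va_v\le C$ and $\pi_v\le C/n$. If* (M2) *also holds, then the chain of Theorem* 3(a) *has a unique stationary law $\rho\,dF$, and*

$$\alpha_n\to\alpha\ \text{ weakly},\qquad n\sum_v\pi_v^2\to\int\rho^2dF,$$

*where $\alpha(dt)=\rho(t)\,dF(t)/F(t+\gamma)$ and $\rho(t)=\alpha([t-\gamma,\infty))$.*

PROOF. Let $A=\sum_va_v$. Stationarity reads

$$n\pi_w=\sum_va_vm_{vw}.\tag{8}$$

So $\pi_w\le A/n$ and $a_w\le CAb_w/n$. By (5), any $\epsilon n$ vertices carry $a$-mass at most $CA\sqrt\epsilon$. Choose a constant $\epsilon$ that makes this at most $A/2$. The vertices $v>\epsilon n$ have $a_v\le C\pi_v/\sqrt\epsilon$. Hence $A\le A/2+C/\sqrt\epsilon$, which proves the first assertion.

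The same bound on the mass of small sets shows that the measures $\alpha_n$ are tight and that every limit point $\alpha$ is atomless. Pass to a convergent subsequence and put $\rho(t)=\alpha([t-\gamma,\infty))$. By (M2) and (8),

$$n\pi_w-\rho(y_w)\to0,\qquad\bar m_w-F(y_w+\gamma)\to0$$

uniformly for bounded $y_w$. Since $n\pi_w$ is bounded, we get $\int\rho\,dF=1$ and $n\sum_w\pi_w^2\to\int\rho^2dF$. The identity $\bar m_wa_w=\pi_w$ becomes $F(t+\gamma)\,\alpha(dt)=\rho(t)\,dF(t)$. This says that $\rho\,dF$ is stationary for the chain.

Every stationary law of the chain has a density with respect to $F$ that is positive on a left half-line. So no two stationary laws are mutually singular. But the positive and negative parts of the difference of two stationary laws are stationary. Hence the law is unique, and the whole sequence converges. □

PROOF OF THEOREM 3: THE VALUE. Put

$$r_n(t)=\int_{-\infty}^{t+\gamma}(F-\widehat F_n)(s)\,ds=\Lambda(t+\gamma)-\frac1n\sum_w(t+\gamma-y_w)^+.$$

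By (R2) and the tail bounds for $F$, the functions $\sqrt n\,r_n$ are uniformly bounded and uniformly Lipschitz.

Let $z=x-y$, and choose $m_{vw}\in[0,1]$ so that

$$(\nu+x_v-x_w)^+-(\gamma+y_v-y_w)^+=m_{vw}(\nu-\gamma+z_v-z_w).$$

We take $m_{vw}=1$ if both arguments on the left are nonnegative, and $m_{vw}=0$ if both are negative. By Lemma 3(d),

$$\frac1n\sum_wm_{vw}(\nu-\gamma+z_v-z_w)=r_n(y_v)+O(n^{-1}\log n).\tag{9}$$

Since $x$ and $y$ are ordered in the same way,

$$\bar m_v\ge\min\{F_n(x_v+\nu),\widehat F_n(y_v+\gamma)\}\ge\min\{\Gamma_v,1\}/C.$$

Here we used (4) and Lemma 3(c) for the first term, and (R1) and (3) for the second. So (M1) holds by (5). Multiply (9) by $a_v$ and sum over $v$. By (8) the terms with $z$ cancel, and we obtain

$$\nu-\gamma=\int r_n\,d\alpha_n+O(n^{-1}\log n).\tag{10}$$

In particular, $\nu\to\gamma$. As the profile was arbitrary, $\gamma$ is unique. By Lemma 4 the profile exists and is unique, and $F_n\to F$ along the whole sequence. Since $F_n(x_v)=v/n=\widehat F_n(y_v)$, we conclude that

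$$x_v-y_v\to0\quad\text{uniformly for bounded }y_v.\tag{11}$$

Thus (M2) holds, and Lemma 5 gives $\alpha_n\to\alpha$. Weak convergence is uniform on bounded Lipschitz functions, so (10) becomes

$$\sqrt n(\nu-\gamma)=-\frac1{\sqrt n}\sum_w\big(\Phi(y_w)-\mathbb E\,\Phi(Y)\big)+o(1),\tag{12}$$

where

$$\Phi(t)=\int(s+\gamma-t)^+\,\alpha(ds)=\int_t^\infty\rho(s)\,ds.$$

The function $\rho$ is bounded, so $0<\kappa<\infty$. On $[0,\infty)$ we have $d\alpha\le C\,dF$, so $\Phi$ is finite. It is Lipschitz and not constant, and $F$ has full support and exponential tails. Hence $0<\sigma^2<\infty$.

Formula (12) holds uniformly over regular pairs, whose probability can be made arbitrarily close to one. The central limit theorem now shows that $\sqrt n(\nu-\gamma)$ converges in law to $\sigma Z$.

Finally, $\mathbb E\,(1/\Gamma_v)=1/k$, so Lemma 3(a) gives $\gamma\ge k$. If $Y'$ is an independent copy of $Y$, then

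$$k+1=\mathbb E\,\Lambda(Y+\gamma)=\mathbb E\,(\gamma+Y-Y')^+>\gamma.$$

This proves part (a) and the limit law of the value. □

**5. The length of the optimal cycle.** We continue with a sequence of regular pairs, and condition on $(\nu,x)$.

Put $o_{vw}=e^{\mu_{vw}}-1$, and let $e_k$ denote the $k$th elementary symmetric polynomial. For exponential costs, the weight $W(v,w)$ of Theorem 2 equals, up to a factor depending only on $v$,

$$m_{vw}=\mathbf 1[x_w<x_v+\nu]\;\frac{e_k(o_{vj}:j\ne w)}{e_k(o_{vj}:j\in V)}.$$

By Lemma 3, (4) and (5), we have $o^*=\max_jo_{vj}\le Cn^{-1}\log n$ and $\sum_jo_{vj}\ge\Gamma_v\ge n^{-1/2}/C$. Since $ke_k\ge e_{k-1}\cdot(\sum_jo_{vj}-ko^*)$, the fraction lies between $1-o^*e_{k-1}/e_k=1-o(1)$ and $1$, uniformly in $v$ and $w$.

So this new matrix satisfies (M1) by Lemma 3(c), and (M2) by (11). Let $P$ and $\pi$ now refer to it. By Lemma 5,

$$\pi_v\le C/n,\qquad n\sum_v\pi_v^2\to\kappa.\tag{13}$$

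Put $h=\lceil\log^3n\rceil$.

LEMMA 6. *For all $v,w$ and large $n$, we have $P^j_{vw}\le Cb_v/n$ for every $j\ge1$, and*

$$\sum_{j\ge h}|P^j_{vw}-\pi_w|\le n^{-10}.$$

PROOF. Row $v$ of $P$ is supported on a segment $\{1,\dots,N_v\}$ with $N_v\ge\max\{v,n/(Cb_v)\}$. Its entries there lie between $1/(2N_v)$ and $2/N_v$. By (5),

$$(Pb)_v\le4\sqrt{n/N_v}\le C\sqrt{b_v}.$$

By Jensen's inequality and induction, $(P^jb)_v\le C^2b_v^{2^{-j}}$. Since $P_{vw}\le Cb_v/n$, the first assertion follows.

For $J=\lceil\log n\rceil$ we have $P^Jb\le C$. So after $J$ steps from any vertex, the chain is with probability at least $1/2$ at a vertex numbered at least $n/C$. Hence $P^{J+1}_{vw}\ge1/(4n)$ for all $v$ and all $w\le n/C$. Every $J+1$ steps therefore contract total variation distance by a constant factor, which gives the second assertion. □

For a matrix $M$, let $M_S$ be its principal submatrix on $S$. Put

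$$\Theta=\sum_v\det(I-P)_{V\setminus\{v\}},\qquad D(S)=\det(I-P)_{V\setminus S}/\Theta.$$

By the matrix-tree theorem, $\det(I-P)_{V\setminus S}$ is the total weight of the spanning forests directed towards $S$. Marking a vertex on the cycle and deleting its arc shows that $\Theta$ is the normalizing constant in Theorem 2. Therefore

$$\Pr[L=\ell\mid\nu,x]=\sum_{v_1,\dots,v_\ell\text{ distinct}}P_{v_1v_2}P_{v_2v_3}\cdots P_{v_\ell v_1}\,D(\{v_1,\dots,v_\ell\}).\tag{14}$$

LEMMA 7. *Uniformly over sets $S$ of size $O(\sqrt n)$, we have $D(S)=\sum_{v\in S}\pi_v+o(|S|/n)$.*

PROOF. Regard $\pi$ as a row vector, and put $R=\sum_{j\ge1}(P^j-\mathbf 1\pi)$. For $t\ne0$, the matrix $I-P+t\mathbf 1\pi$ has determinant $t\Theta$ and inverse $I+R+(t^{-1}-1)\mathbf 1\pi$. Apply Jacobi's identity for complementary minors and let $t\to0$. Provided that $I+R_S$ is invertible, this gives

$$D(S)=\det(I+R_S)\cdot\pi_S(I+R_S)^{-1}\mathbf 1.$$

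By Lemma 6 and (13), $|R_{vw}|\le Chb_v/n$. So $R_S$ is dominated entrywise by a nonnegative matrix of rank one. By (5), the trace of that matrix is

$$\tau=\frac{Ch}n\sum_{v\in S}b_v=O(hn^{-1/4})=o(1).$$

Hence $I+R_S$ is invertible. Moreover, $|\operatorname{tr}R_S^j|\le\tau^j$ and $|\pi_SR_S^j\mathbf 1|\le C\tau^j|S|/n$ for $j\ge1$. Expanding the logarithm of the determinant and the inverse in powers of $R_S$ proves the lemma. □

It remains to solve a birthday problem. We use the following theorem of Silverman and Brown (1978). For each $N$, let $X_1,\dots,X_N$ be independent and identically distributed, and let $g$ be a symmetric function with values $0$ and $1$. Suppose that

$$\binom N2\mathbb E\,g(X_1,X_2)\to\lambda,\qquad N^3\,\mathbb E\,g(X_1,X_2)g(X_1,X_3)\to0.$$

Then $\sum_{i<j}g(X_i,X_j)$ converges to the Poisson law with mean $\lambda$.

PROOF OF THEOREM 3: THE CYCLE. Let $\ell/\sqrt n\to u>0$. Give every closed walk $(v_1,\dots,v_\ell)$ the weight $P_{v_1v_2}\cdots P_{v_\ell v_1}$. By Lemma 6, the total weight is $\operatorname{tr}P^\ell=1+o(1)$. The walks that coincide at two given times, at cyclic distance $j\le\ell/2$, have weight

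$$\sum_vP^j_{vv}P^{\ell-j}_{vv}\le C/n,$$

by Lemma 6, (13) and (5).

Put $B=\lceil n^{1/10}\rceil$. Choose $N=\lfloor\ell/(B+h)\rfloor$ blocks of $B$ consecutive times, separated cyclically by gaps of at least $h$ steps. Only $o(n)$ pairs of times fail to lie in two different blocks. So coincidences at such pairs have total weight $o(1)$.

By Lemma 6, we may replace the transition matrix across each gap by $\mathbf 1\pi$, at a total cost of $O(Nn^{-9})$ in variation. The blocks then become independent stationary paths of the chain.

Consider two such paths $X$ and $X'$. The expected number of pairs $(i,j)$ with $X_i=X'_j$ is $B^2\sum_v\pi_v^2$. Two different pairs $(i,j)$ and $(i',j')$ both coincide with probability $O(n^{-2})$. Indeed, we may assume $i<i'$. Given $X'$, the probability is at most $Cb_{X'_j}/n^2$, and $\sum_v\pi_vb_v\le C$. By the Bonferroni inequalities and (13), the two paths meet with probability $(\kappa+o(1))B^2/n$.

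Given one path, each of the others meets it with probability at most $CB^2/n$, independently. Since $N^3(B^2/n)^2=O(B/\sqrt n)=o(1)$, the theorem of Silverman and Brown applies with $\lambda=\kappa u^2/2$. Thus the closed walks with distinct vertices have total weight $e^{-\kappa u^2/2}+o(1)$.

The numbers $n\pi_v$ are bounded, and their stationary mean tends to $\kappa$. By the law of large numbers for the independent blocks,

$$\sum_i\pi_{v_i}=(\kappa+o(1))\,\ell/n$$

outside a set of walks of weight $o(1)$. Now (14) and Lemma 7 give

$$\sqrt n\,\Pr[L=\ell\mid\nu,x]\to\kappa u\,e^{-\kappa u^2/2}.$$

The limit is a probability density in $u$. By Scheffé's lemma,

$$\Pr[L>u\sqrt n\mid\nu,x]\to e^{-\kappa u^2/2}$$

uniformly over regular pairs. This limit does not depend on $(\nu,x)$. Together with the limit law of §4, it proves part (b). □
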